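# Exactly Reversible Quantum MCMC with an Exponential Query Speedup for Ising Models with Bounded Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum multiproposal Markov chain Monte Carlo (MCMC) aims to save target evaluations while keeping a classical chain that obeys detailed balance exactly. We show that exactness is compatible with an exponential saving over every classical algorithm. We construct a quantum Markov kernel on $n$ spins that is exactly reversible for every black-box target. For Ising targets with bounded total interaction per spin, sparse or dense, one step uses $(\log n)^{O(1)}$ evaluations. It matches a full sweep of $n$ Gibbs updates in relaxation time and in every integrated autocorrelation time, up to additive constants. No rapid mixing is assumed. Classically, this guarantee costs $\Omega(n)$ evaluations per step. For any $\eta>0$, a variant using $O(n^\eta)$ evaluations covers interactions of all orders, provided they decay fast enough with the order. The main tool is a quantum sampler that comes with an exactly unbiased estimator of its own exponentially small output probabilities. We count only target evaluations and take all other quantum operations to be exact.

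## 1 Introduction

Multiproposal MCMC (Tjelmeland, 2004) chooses each new state from $P$ candidates. This improves the spectral gap by at most a factor $P$ (Pozza and Zanella, 2024), so a net gain requires making the choice with fewer than $P$ target evaluations. Holbrook (2023) needs $O(\sqrt P)$ quantum evaluations but gives up exact detailed balance. Lin et al. (2023) propose QPMCMC2 in order to combine exact detailed balance, a classical sample after every iteration, and an exponential speedup.

The cost of QPMCMC2 does not depend on $P$. However, a classical computer reproduces its selection step by picking one candidate uniformly and performing a rejection test, and on Ising models each iteration changes at most two spins. Lin et al. close by asking for global moves in which the quantum device handles both proposal and acceptance.

The obstacle is the Metropolis correction. It needs the probability of the proposed move, which for a global quantum move is exponentially small and depends on the target at exponentially many points. Layden et al. (2023) and Cui et al. (2026) arrange for this probability to cancel. Their speedups are empirical, and Orfi and Sels (2024) rule out a speedup from unital proposals on unstructured targets. Nakano et al. (2026) replace the quantum proposal by a classical surrogate.

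Our algorithm instead estimates the proposal probability without bias. This has three consequences. First, detailed balance is exact for every target, including targets that violate our assumptions. Second, for Ising models with bounded interaction per spin, polylogarithmically many evaluations do the work of a Gibbs sweep, whereas classical algorithms need linearly many. Third, the comparison with Gibbs sampling holds for each observable and remains valid when the spectral gap is exponentially small.

Other quantum samplers give different guarantees. Quantum walks and annealing (Szegedy, 2004; Somma et al., 2008) gain a square root of the relaxation time, stay coherent throughout, and return approximate samples. Olivucci et al. (2026) prove a quadratic query separation for continuous targets. Exponential query savings are known for gradient estimation (Jordan, 2005) and for cut queries. In particular, Lee et al. (2021) learn a graph of maximum degree $\Delta$ with $O(\Delta\log^2n)$ cut queries, which suggests learning a sparse Ising model outright. Our cost does not depend on the degree.

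The estimator builds on the fluctuation relation between a channel and its Petz recovery map (Petz, 1986; Crooks, 2008; Kwon and Kim, 2019). It also uses the Gaussian energy measurements of exact quantum Gibbs samplers (Chen et al., 2023; Moussa, 2025). The acceptance rule is related to penalty and pseudo-marginal methods (Ceperley and Dewing, 1999; Andrieu and Roberts, 2009). The new step is to encode each unknown parameter as a magnetic flux through a ring. One known channel, which cuts the ring, is then almost perfectly reversed by the same recovery map for every value of the parameter.

## 2 Preliminaries

### 2.1 Targets and sampling efficiency

The target is $\pi(x)\propto e^{f(x)}$ on $\{\pm1\}^n$, with $f$ real valued. Write $f=\sum_A\hat f(A)\prod_{i\in A}x_i$ and

$$\|f\|_d=\max_i\sum_{A\ni i}|A|^d\,|\hat f(A)|.$$

For the Ising model $f=h\cdot x+\frac12x^TJx$, this gives $\|f\|_2=\max_i(|h_i|+4\sum_j|J_{ij}|)$. The phylogenetic models of Lin et al. have bounded norm when their coupling times the network degree is bounded.

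Let $\mathsf E_S$ be conditional expectation given the spins outside $S$, and let $\mathcal L=\sum_i(I-\mathsf E_{\{i\}})$. The random-scan Gibbs sampler is $K_{\rm G}=I-\mathcal L/n$. For a reversible kernel $K$ and a mean-zero $\varphi\in L^2(\pi)$, the asymptotic variance is

$$\sigma^2(\varphi,K)=2\langle\varphi,(I-K)^{-1}\varphi\rangle-\|\varphi\|^2 .$$

The effective sample size per step is $\|\varphi\|^2/\sigma^2(\varphi,K)$.

### 2.2 Multiproposal MCMC with informed offsets

Tjelmeland's scheme draws an offset $w$ given $x$ and then draws candidates given $w$. With infinitely many candidates, selection amounts to sampling the state conditionally on $w$; see Glatt-Holtz et al. (2026) for such limits. We let the offset depend on the target in such a way that this conditional law is a known product distribution. For Ising models this is the Hubbard–Stratonovich construction (Hubbard, 1959; Martens and Sutskever, 2010).

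### 2.3 Quantum operations

An evaluation is a coherent call that writes $f(x)$ into a register. A *phase call* $e^{isf(x)}$ costs two evaluations. Operations that do not involve $f$ are free and exact. They may use harmonic oscillators and measurements with real outcomes.

After running a circuit, we test whether its workspace has returned to its initial state, and declare failure if not. A circuit therefore implements a contraction, and the inverse circuit implements the adjoint contraction.

Throughout, $n$ is large and $q=\lceil\log^3n\rceil$. *Negligible* means $n^{-\omega(1)}$, and *polylog* means $q^{O(1)}$. Constants, including $c>0$, may depend on the parameters $M$ and $\eta$ below.

## 3 Main Result: Exactly Reversible Quantum Sweeps

**Theorem 3.1.** *Fix $M\ge1$ and one of the following classes of functions $f_0$.*

- *(a) Ising models: $d=2$, $f_0$ has degree at most two, and $\|f_0\|_2\le M$.*
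- *(b) Interactions of any order: $\eta\in(0,1)$, $d=\lceil112/\eta\rceil$, and $\|f_0\|_d\le M$.*

*For all large $n$ there is a quantum algorithm with classical input and output, depending only on $n$ and the class, whose Markov kernel $K$ has these properties.*

1. *For every $f$, $K$ satisfies detailed balance exactly with respect to $\pi$.*
2. *A step uses $(\log n)^{O(1)}$ evaluations in case (a) and $O(n^\eta)$ in case (b).*
3. *If $\max|f-f_0|\le n^{-10}$ for some $f_0$ in the class, then every mean-zero $\varphi$ satisfies*

$$\langle\varphi,(I-K)^{-1}\varphi\rangle\le2\|\varphi\|^2+\langle\varphi,\mathcal L^{-1}\varphi\rangle.\tag{1}$$

The tolerance $n^{-10}$ allows the oracle to round its values.

**Theorem 3.2.** *Consider the targets $f=h\cdot x$ with $h\in[-1,1]^n$. There is $c>0$ such that, for large $n$, no classical algorithm with at most $n/2$ evaluations estimates $\mathbb E_\pi x$ to Euclidean error $c\sqrt n$ with probability at least $1/2$ for every $h$. This holds even if it is given an initial state that depends on $h$. Consequently, a classical reversible kernel satisfying (1) on these targets needs $\Omega(n)$ evaluations per step in the worst case.*

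### 3.1 Significance

Inequality (1) gives

$$\frac1{\operatorname{gap}(K)}\le2+\frac1{n\operatorname{gap}(K_{\rm G})},\qquad \sigma^2(\varphi,K)\le4\|\varphi\|^2+\frac{\sigma^2(\varphi,K_{\rm G})}n .$$

Suppose the Gibbs sampler needs at least one sweep per effective sample of $\varphi$. Then in case (a), the effective sample size per evaluation improves by a factor $n/\text{polylog}$. Theorem 3.2 shows that no classical method has this guarantee.

Exactness also drives the efficiency proof. Our circuits have inverse polynomial errors, which in an approximate chain could overwhelm an exponentially small gap. Here they cost only a constant factor.

### 3.2 Gaussian offsets with an unbiased probability estimator

Let $N=q^4$ and $\Lambda=\{2\pi qj/N:-N/2<j\le N/2\}$. Define

$$\gamma(u)=e^{-q}+\frac1{q\sqrt{2\pi}}\sum_{|k|\le q^2}e^{-k^2/(2q^2)}e^{iku/q}=\sum_{|k|\le q^2}\gamma_ke^{iku/q}.$$

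Poisson summation gives $\gamma(u)=e^{-q}+e^{-u^2/2}+O(e^{-q^2/3})$ for $|\operatorname{Re}u|\le\pi q$ and $|\operatorname{Im}u|\le1/q$. The Gaussian term has positive real part when $|\operatorname{Re}u|\le q$ and is $O(e^{-q^2/3})$ otherwise. Hence $\gamma\le2$ on $\mathbb R$, and

$$\operatorname{Re}\gamma(u)\ge e^{-q}/2\qquad\text{for }|\operatorname{Im}u|\le1/q.\tag{2}$$

For real $u=O(\log n)$, $\gamma(u)$ equals $e^{-u^2/2}$ up to negligible relative error. Since $q^2<N$, the sum $Z=\sum_{w\in\Lambda}\gamma(w-G)$ does not depend on $G$. For $m\le n$ and $G\in\mathbb R^m$, define the discretized Gaussian

$$p_G(w)=Z^{-m}\prod_i\gamma(w_i-G_i),\qquad w\in\Lambda^m.$$

**Theorem 3.3.** *Let $V$ be any circuit acting on a register $\tau\in[-q^3,q^3]^m$. There are procedures* Create, *which returns $(w,\ell)\in\Lambda^m\times\mathbb R$, and* Erase, *which takes $w$ and returns $\ell$. Each may fail, and each makes two calls to $V$ or its inverse. They satisfy the following.*

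*(i) For every $V$, their output measures obey*

$$\mathrm{Create}(w,d\ell)=e^{\ell}\,\mathrm{Erase}(d\ell\mid w).\tag{3}$$

*(ii) Suppose $V$ is within $\delta$ of $e^{i\tau\cdot G}$ in operator norm, for some unknown $G\in\mathbb R^m$. Let $\zeta\sim\mathcal N(\frac12,1)$ be independent of $w$. Up to total variation $O(\sqrt\delta)$ plus a negligible term,* Create *returns $w\sim p_G$ and $\ell=\log p_G(w)+\zeta$, and* Erase *returns $\log p_G(w)-\zeta$ for every $w$.*

By (3), the value $e^\ell$ from Erase, taken as zero on failure, is an unbiased estimate of the probability that Create outputs $w$. By (ii), the error in $\ell$ is of order one in any dimension.

*Proof.* **The ring.** First let $G$ be a scalar. Index the basis of $\mathbb C^N$ by $a\in\{0,\dots,N-1\}$, viewed as a ring. Let $\bar a\in(-N/2,N/2]$ be congruent to $a$. Put

$$|w\rangle=N^{-1/2}\sum_ae^{iaw/q}|a\rangle,\qquad\Gamma_G=\sum_{w\in\Lambda}\gamma(w-G)|w\rangle\langle w|.$$

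The $(a,a')$ entry of $\Gamma_G$ is $\gamma_ke^{-ikG/q}$ if $a'-a\equiv k$ with $|k|\le q^2$, and is zero otherwise. Let $\Pi_1$ project onto the sites $0,\dots,q^2-1$, and let $\Pi_0=I-\Pi_1$. Define

$$u_1=\operatorname{diag}(e^{-iG\bar a/q}),\qquad u_2=\operatorname{diag}(e^{iG(\bar a-a)/q}),$$

$$B_G=u_1\Gamma_Gu_1^\dagger,\qquad C_G=\Pi_0B_G\Pi_0+\Pi_1B_G\Pi_1 .$$

Conjugation by $u_1$ removes $G$ from all entries of $\Gamma_G$ except those crossing the antipode $N/2$. Conjugation by $u_2u_1$ removes it from all entries except those crossing the bond between $N-1$ and $0$. The projectors delete these last entries, so

$$C_G=u_2^\dagger C_0u_2.\tag{4}$$

Because the cut is far from the antipode, Lemma A.1 gives

$$\|C_G^{is}B_G^{-is}-C_0^{is}B_0^{-is}\|\le e^{-cq^2}\qquad(|s|\le q).\tag{5}$$

**Two measurements.** Let $\mathbf B=B_0^{\otimes m}$, $\mathbf C=C_0^{\otimes m}$, and $\Pi_b=\bigotimes_i\Pi_{b_i}$ for $b\in\{0,1\}^m$. Let $\rho$ be the density of $\zeta$, so that $\rho(z)=e^z\rho(-z)$. Write $\sqrt{\rho(z)}=(2\pi)^{-1/2}\int\chi(s)e^{-isz}ds$. Then $|\chi|^2$ is a Gaussian probability density. Define

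$$\mathcal A_{b,\nu}=\frac1{\sqrt{2\pi}}\int\chi(s)e^{-is\nu}\,\mathbf C^{is}\Pi_b\mathbf B^{-is}\,ds,\qquad\mathcal A'_{b,\nu}=e^{-\nu/2}\mathcal A_{b,\nu}^\dagger .$$

Take eigenvectors of $\mathbf B$ and $\mathbf C$ with eigenvalues $\beta$ and $\kappa$. Between them, the matrix element of $\mathcal A_{b,\nu}$ is that of $\Pi_b$ times

$$\rho\big(\nu-\log(\kappa/\beta)\big)^{1/2}.\tag{6}$$

The identity $\rho(z)=e^z\rho(-z)$ therefore gives

$$\mathcal A'_{b,\nu}=\frac1{\sqrt{2\pi}}\int\chi(s)e^{is\nu}\,\mathbf B^{1/2+is}\Pi_b\mathbf C^{-1/2-is}\,ds .$$

We have $\sum_b\Pi_b=I$ and $\sum_b\Pi_b\mathbf B\Pi_b=\mathbf C$. By Plancherel's theorem, both families are Kraus operators of measurements with outcome $(b,\nu)$. Neither depends on $V$.

**The procedures.** Let $U_1$ be the contraction obtained by computing $\tau_i=-\bar a_i/q$, calling $V$, and uncomputing $\tau$. Define $U_2$ likewise with $\tau_i=(\bar a_i-a_i)/q$. Fix an eigenbasis $|j\rangle$ of $\mathbf C$. Its eigenvalues $\kappa_j$ sum to $Z^m$.

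- **Erase** prepares $|w\rangle$, applies $U_1$, performs $\mathcal A$, applies $U_2$, and measures $j$.
- **Create** prepares $|j\rangle$ with probability $\kappa_j/Z^m$, applies $U_2^\dagger$, performs $\mathcal A'$, applies $U_1^\dagger$, and measures $w$.

Both return $\ell=\log(\kappa_j/Z^m)-\nu$. The identity

$$\frac{\kappa_j}{Z^m}\,\big|\langle w|U_1^\dagger\mathcal A'_{b,\nu}U_2^\dagger|j\rangle\big|^2=e^\ell\,\big|\langle j|U_2\mathcal A_{b,\nu}U_1|w\rangle\big|^2$$

proves (i).

**Accuracy.** In Erase, replace $U_1$ and $U_2$ by the tensor products of $u_1$ and $u_2$. This costs $O(\delta)$. Next replace $\mathbf B,\mathbf C$ inside $\mathcal A$ by $\bigotimes_iB_{G_i}$ and $\bigotimes_iC_{G_i}$. Since $\Pi_b$ commutes with the cut matrices, (5) and a telescoping sum show that the isometry $\sum_b|b\rangle\otimes\mathbf C^{is}\Pi_b\mathbf B^{-is}$ changes negligibly for $|s|\le q$. The density $|\chi|^2$ has negligible mass elsewhere, so by Plancherel the measurement changes negligibly.

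Now $U_1|w\rangle$ is an eigenvector of $\bigotimes_iB_{G_i}$ with eigenvalue $Z^mp_G(w)$. By (4), $U_2^\dagger|j\rangle$ is an eigenvector of $\bigotimes_iC_{G_i}$ with eigenvalue $\kappa_j$. So (6) gives $\ell=\log p_G(w)-\zeta$.

Let $\delta'$ bound the resulting error of Erase. The two ideal laws in (ii) also satisfy (3). On the event $|\ell-\log p_G(w)|\le\frac12\log(1/\delta')$, Create therefore differs from its ideal law by mass $O(\sqrt{\delta'})$. The ideal law gives this event probability $1-O(\sqrt{\delta'})$, which completes the proof. ∎

### 3.3 The algorithm and its detailed balance

Set $\varepsilon=q^{-4}$ in case (a) and $\varepsilon=n^{-\eta/8}$ in case (b). Section 4 specifies a constant $r$, circuits $V_k(x,w_{<k})$ for $k\le r$, and an integer $t_*=O(\varepsilon^{-3})$.

**Algorithm 1 (one step of $K$).** Repeat the following round $t_*$ times, skipping each round with probability $1/2$.

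1. Put each site in $S_0$ independently with probability $\varepsilon/(2M)$. Let $g$ be $f$ with the spins outside $S_0$ fixed.
2. Prepare $2\lceil\varepsilon^{-4}\rceil$ copies of $e^{ig/(4M)}|+\rangle^{\otimes S_0}$. Measure half in the Pauli $X$ basis and half in the $Y$ basis to estimate $v_i=1-\langle X_i\rangle^2-\langle Y_i\rangle^2$.
3. Let $S_1$ consist of the sites whose estimate is at most $2(q\varepsilon)^2$. Run Algorithm 2 on $S_1$.

**Algorithm 2 (block update).** Here $x$ is the current state of the block, and $g$ is $f$ with all other spins fixed.

1. For $k=1,\dots,r$, run Create with $V_k(x,w_{<k})$ to obtain $(w_k,\ell_k)$.
2. Draw $y$ from the product law proportional to $e^{w_r\cdot y}$.
3. For each $k$, run Erase on $w_k$ with $V_k(y,w_{<k})$ to obtain $\ell_k'$.
4. If any procedure failed, keep $x$. Otherwise accept $y$ with probability $\min(1,e^\Delta)$, where
$$\Delta=g(y)-g(x)-w_r\cdot(y-x)+\sum_k(\ell_k'-\ell_k).$$

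*Proof of Theorem 3.1, part 1.* Multiply the measure of an accepted run of Algorithm 2 by $e^{g(x)}$. By (3), the result is

$$\frac{\min\big\{e^{g(x)+w_r\cdot y+\sum\ell_k},\,e^{g(y)+w_r\cdot x+\sum\ell'_k}\big\}}{\prod_i2\cosh w_{r,i}}\prod_k\mathrm{Erase}_{x,w_{<k}}(d\ell_k\mid w_k)\,\mathrm{Erase}_{y,w_{<k}}(d\ell_k'\mid w_k).$$

This is symmetric under $(x,\ell)\leftrightarrow(y,\ell')$, whatever the circuits do. Given $S_0$, the law of $S_1$ depends only on spins that the round leaves fixed. Hence the kernel $K_0$ of a round is reversible, and so is $K=K_0^{t_*}$. ∎

## 4 Case Study: Spin Models with Bounded Interactions

We construct the circuits for weakly interacting blocks and show that Algorithm 2 mixes well on such blocks. We then show that Algorithm 1 finds enough of them.

### 4.1 Functions used in the block update

Let $\lambda=1/q$ in case (a) and $\lambda=n^{-\eta/9}$ in case (b). Call $g:\{\pm1\}^m\to\mathbb R$ *weak* if it is uniformly within $2n^{-10}$ of

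$$g_0=\text{const}+h\cdot x+F_0(x),$$

where $|h|_\infty\le M$, all terms of $F_0$ have degree between $2$ and $d$, and $\|F_0\|_0\le\lambda$. One evaluation lets us subtract $g(1,\dots,1)$, so we may assume that the constant is $O(n)$.

Call a function $T(v)$ *accessible* if $e^{itT(v)}$ can be applied in superposition over $v$, with negligible error, whenever $|t|$ and $|v|_\infty$ are polylog. The circuit must not depend on $g_0$, and may use polylog many phase calls $e^{isg_0}$ with $|s|$ polylog. Accessibility is preserved by known substitutions with polylog values and by linear combinations of polylog size.

**Lemma 4.1.** *There is a constant $r$ such that, for weak $g$, there are maps of $(x,w_{<k})$ of the form*

$$G_k=x+R_k\quad(k<r),\qquad G_r=x+h+w_1+\dots+w_{r-1}+R_r,$$

*with the following properties.*

1. *For $x\in[-1,1]^m$ and $|w|_\infty=O(\log n)$, each $R_k$ has entries $o(1)$ and is $o(1)$-Lipschitz from $\ell_1$ to $\ell_1$.*
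2. *For $x\in\{\pm1\}^m$ and such $w$, and for some function $c(w)$,*
$$g(x)-\tfrac12\sum_k|w_k-G_k|^2=w_r\cdot x+c(w)+O(n^{-10}).$$
3. *Each $\tau\cdot G_k$ is accessible.*

*Proof.* Write $T^{[j]}$ for the part of a polynomial $T$ that has degree $j$ in $x$. Lemma B.1 extends accessibility from $\{\pm1\}^m$ to $[-1,1]^m$ for all the polynomials below. For such a polynomial, $T(\alpha x+\beta\tau)$ has bounded degree in $(\alpha,\beta)$. Interpolating at fixed points with $|\alpha|,|\beta|\le1/2$, and rescaling $\tau$, shows that

$$\tau\cdot\nabla_xT^{[j]}\ \text{is accessible for every }j.\tag{7}$$

In particular, $\tau\cdot h$ is accessible.

*Case (a).* Write $F_0=\frac12x^TJx$, so the absolute row sums of $J$ are at most $1/q$. Let $L$ be the Taylor polynomial of degree $q$ for $(I+J)^{1/2}$. Take $r=2$ and

$$G_1=Lx,\qquad G_2=x+h+Lw_1 .$$

Property 1 is immediate. Property 2 follows by expanding the squares, since $|x|^2=m$ and $L^2-I-J$ is negligible.

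For property 3, it suffices to show that $\tau\cdot J^kv$ is accessible for $k\le q$. The case $k=1$ is (7). Take vectors of oscillators $(\hat Q^j,\hat P^j)$, $0\le j\le k$, in the vacuum state. Put $\mathcal S_j=\exp(-i\hat P^{j+1}\cdot J\hat Q^j)$ and $\mathcal S=\mathcal S_{k-1}\cdots\mathcal S_0$. Then

$$\mathcal S^\dagger\hat Q^k\mathcal S=\sum_jJ^{k-j}\hat Q^j.$$

So the group commutator of $\mathcal S^\dagger e^{i\tau\cdot\hat Q^k}\mathcal S$ with $e^{-iv\cdot\hat P^0}$ is the scalar $e^{i\tau\cdot J^kv}$.

This circuit contains $4k$ gates $\mathcal S_j^{\pm1}$. Each increases the largest mean and standard deviation of a quadrature by a factor at most $1+1/q$. All intermediate states are Gaussian, so all quadratures are polylog except with negligible probability. The case $k=1$ therefore implements each gate with negligible error.

*Case (b).* Given $F_{k-1}(x,w_{<k})$, set

$$R_k=\sum_{j\ge2}j^{-1}\nabla_xF_{k-1}^{[j]},\qquad T_k=w_k\cdot R_k-\tfrac12|R_k|^2 .$$

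Euler's identity gives $x\cdot R_k=F_{k-1}$. Hence, on the cube,

$$F_{k-1}-\tfrac12|w_k-x-R_k|^2=w_k\cdot x+T_k-\tfrac12|w_k|^2-\tfrac m2.\tag{8}$$

Reduce $T_k$ using $x_i^2=1$, and write $T_k=T_k^{[0]}+z_k(w)\cdot x+F_k$. This defines $F_k$, whose terms have degree at least two in $x$.

Define the *order* of a term to be its degree in the coefficients of $F_0$. The square $|R_k|^2$ has at least twice the lowest order present in $F_{k-1}$. The term $w_k\cdot R_k$ preserves order and lowers the degree in $x$ by one. So the lowest order disappears after a number of iterations bounded by its degree in $x$. Degrees at most double in each iteration. Thus, for some $r$ depending only on $\eta$, every term of $F_{r-1}$ has order at least $108/\eta$. Set $R_r=\sum_{k<r}z_k$.

For a polynomial with several variables per site, let $\|\cdot\|_0$ be the maximum over sites of the total absolute coefficient of the monomials involving that site. For bounded degrees,

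$$\|\tau\cdot\nabla_xF\|_0=O(\|F\|_0),\qquad\|\nabla_xF\cdot\nabla_xF'\|_0=O(\|F\|_0\|F'\|_0).$$

For the second bound, choose a monomial of one factor that involves the given site. Then choose one of its boundedly many sites, and a monomial of the other factor that involves that site.

It follows that the terms of order $j$ in $T_k$ and $\tau\cdot R_k$ have norm $O(\lambda^j)$. This gives property 1. It also gives $|F_{r-1}|\le n\lambda^{108/\eta}\cdot\text{polylog}\le n^{-10}$. Summing (8) and expanding $|w_r-G_r|^2$ gives property 2.

Property 3 follows by induction from (7), once we know that $|R_k|^2$ is accessible whenever $\tau\cdot R_k$ is. For oscillators in the vacuum, the group commutator of $e^{i\hat Q\cdot R_k}$ and $e^{-it\hat P\cdot R_k}$ is $e^{it|R_k|^2}$. The intermediate states are coherent states with polylog displacements, so each factor is implemented with negligible error. The induction has constant depth, so the cost stays polylog. ∎

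We let $V_k$ be the circuit for $e^{i\tau\cdot G_k}$, run with phase calls to $g$ in place of $g_0$. It is defined for every $g$. For weak $g$, its error is at most $n^{-9}$.

### 4.2 Acceptance rate and mixing within a block

**Lemma 4.2.** *For weak $g$, Algorithm 2 has spectral gap at least a positive constant.*

*Proof.* Replace all calls to Create and Erase by the ideal laws of Theorem 3.3. This costs $O(n^{-4})$ in total variation. Except with negligible probability, $|w_k-G_k(x,w_{<k})|_\infty\le\log n$ for all $k$. By property 1, all $w_k$ and all $G_k(y,w_{<k})$ then have entries $O(\log n)$.

Property 2 now shows that $\Delta$ equals, up to $O(n^{-10})$, a $\mathcal N(-r,2r)$ variable independent of $(w,y)$. So each row of the kernel is within $O(n^{-4})$ of the corresponding row of $(1-\alpha)I+\alpha K^\circ$. Here $\alpha>0$ is a constant and $K^\circ$ is the ideal proposal kernel.

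Let $x$ and $x'$ differ only at site $i$. Up to negligible error, each offset coordinate is a lattice Gaussian. Its law increases stochastically with its center, and its mean differs negligibly from that center. Couple the offsets monotonically, coordinate by coordinate. Given the earlier offsets, the expected difference in a coordinate is then the difference of the centers, up to negligible error.

By property 1 and induction on $k$, the expected $\ell_1$ distance between $w_k$ and $w_k'$ is $O(1)$, and the sites other than $i$ contribute $o(1)$. We can therefore couple the proposals so that the expected number of disagreements away from $i$ is $o(1)$. Both $\mathbb E|w_{r,i}|$ and $\mathbb E|w'_{r,i}|$ are $O(1)$, so the proposals agree at $i$ with probability at least $c$.

The true kernel thus has a coupling with expected Hamming distance at most $1-\alpha c+o(1)+O(n^{-3})$. By path coupling, all its nontrivial eigenvalues are bounded by this number (Levin and Peres, 2017, Theorems 13.1 and 14.6). ∎

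### 4.3 Finding weak blocks

For $i\ne j$, let $D_{ij}=\sum_{A\supseteq\{i,j\}}|\hat f_0(A)|$, so that $\sum_jD_{ij}\le M$. Call $j$ a *strong neighbor* of $i$ if $D_{ij}>\varepsilon$. Each site has at most $M/\varepsilon$ strong neighbors. Call $S_0$ *good* if:

- every site has at most $q$ strong neighbors in $S_0$;
- for every $i$, the sum of $D_{ij}$ over the remaining $j\in S_0$ is at most $q\varepsilon$;
- $\sum_{|A\cap S_0|>d}|\hat f_0(A)|\le n^{-10}$.

The first two conditions fail with negligible probability, by Chernoff's bound. The last sum vanishes in case (a). In case (b) its mean is at most $nM\varepsilon^{d+1}\le Mn^{-13}$. So $S_0$ is good with probability at least $1-n^{-2}$.

If $S_0$ is good, let $S$ be the set of its sites that have no strong neighbor in $S_0$. Otherwise let $S=\emptyset$. The set $S$ does not depend on the state of the chain.

**Lemma 4.3.** *Fix a good $S_0$ and any spins outside it. With probability at least $1/2$, $S\subseteq S_1$ and the restriction of $f$ to $S_1$ is weak for all values of the spins in $S_0\setminus S_1$.*

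*Proof.* Drop from $f_0$ the terms with $|A\cap S_0|>d$ and fix the outside spins. This gives a polynomial $g_0$ within $2n^{-10}$ of $g$. Under the uniform law, $\partial_ig_0$ is bounded by $M$ and has variance

$$s_i^2=\sum_{A\ni i,\,|A|\ge2}\hat g_0(A)^2.$$

For independent uniform $x,x'$,

$$v_i=\mathbb E\Big[1-\cos\frac{\partial_ig_0(x)-\partial_ig_0(x')}{2M}\Big]+O(n^{-10}).$$

The expectation lies between $s_i^2/(6M^2)$ and $s_i^2/(4M^2)$. By Hoeffding's inequality, all estimates are within $(q\varepsilon)^2$ of these expectations, except with negligible probability.

Sites of $S$ have $s_i\le q\varepsilon$, so they are kept. Every kept site $i$ has $s_i=O(q\varepsilon)$. At most $(q+1)^{d-1}$ nonlinear terms consist of $i$ and strong neighbors of $i$. The other nonlinear terms containing $i$ have total weight at most $q\varepsilon$. So the nonlinear weight at $i$ is $O(q^d\varepsilon)\le\lambda$. Fixing further spins does not increase this weight, and leaves the linear coefficients bounded by $M$. ∎

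### 4.4 Effective sample size

*Proof of Theorem 3.1, parts 2 and 3.* Mean conditional variance increases with the block. Lemmas 4.2 and 4.3 therefore give, for every $u$,

$$\langle u,(I-K_0)u\rangle\ge c\,\mathbb E\|u-\mathsf E_Su\|^2,\tag{9}$$

where $\mathbb E$ averages over $S$.

Let $\xi_i$ be the indicator of $i\in S$. Then $\mathbb E\xi_i\ge\varepsilon/(4M)-n^{-2}$. Apart from the requirement that $S_0$ be good, $\xi_i$ depends only on $i$ and its strong neighbors. So in each row of the covariance matrix of $\xi$, there are $O(\varepsilon^{-2})$ entries of size $O(\varepsilon)$, and the rest are $O(n^{-2})$. This matrix has norm $O(\varepsilon^{-1})$.

For mean-zero $\varphi$, put $a_i=(I-\mathsf E_{\{i\}})\mathcal L^{-1}\varphi$. Then $\sum_ia_i=\varphi$ and $\sum_i\|a_i\|^2=\langle\varphi,\mathcal L^{-1}\varphi\rangle$. The random function

$$Y=\sum_i\frac{\xi_i}{\mathbb E\xi_i}\,a_i$$

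satisfies $\mathbb EY=\varphi$ and $\mathsf E_SY=0$. The covariance bound gives

$$\mathbb E\|Y\|^2\le\|\varphi\|^2+O(\varepsilon^{-3})\langle\varphi,\mathcal L^{-1}\varphi\rangle.$$

By Cauchy–Schwarz and (9),

$$\langle u,\varphi\rangle^2=\big(\mathbb E\langle u-\mathsf E_Su,Y\rangle\big)^2\le c^{-1}\langle u,(I-K_0)u\rangle\,\mathbb E\|Y\|^2 .$$

Hence $I-K_0$ is invertible on mean-zero functions. Taking $u=(I-K_0)^{-1}\varphi$ gives

$$\langle\varphi,(I-K_0)^{-1}\varphi\rangle\le t_*\big(\|\varphi\|^2+\langle\varphi,\mathcal L^{-1}\varphi\rangle\big)$$

for some integer $t_*=O(\varepsilon^{-3})$ that does not depend on $f$. Since $K_0$ is lazy, its nontrivial eigenvalues $z$ lie in $[0,1)$. There,

$$\frac1{1-z^{t_*}}\le1+\frac1{t_*(1-z)},$$

which proves (1).

A step uses $O(\varepsilon^{-3})(\varepsilon^{-4}+\text{polylog})$ evaluations. This is polylog in case (a) and $O(n^\eta)$ in case (b). ∎

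## 5 Comparison with Classical Algorithms

*Proof of Theorem 3.2.* Draw $h$ uniformly from $[-1,1]^n$. Fix the algorithm's random bits and its initial state, and give it exact real values. We may assume that it measures $h$ along exactly $k=\lfloor n/2\rfloor$ adaptively chosen orthonormal directions.

Map $h$ to the $k$ answers, followed by its coordinates in the orthogonal complement of those directions. By Fubini's theorem and induction on $k$, this map preserves volume. The answers lie in a ball of radius $\sqrt n$.

Since $\mathbb E_\pi x_i=\tanh h_i$, a successful estimate locates $h$ to within $3c\sqrt n$. The remaining coordinates then lie in a ball of that radius whose center is determined by the answers. So the successful $h$ have volume at most $O(c)^{n/2}$. Sum over the $2^n$ initial states and divide by the volume $2^n$ of the cube. For small $c$, the success probability tends to zero.

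For product targets, $\mathcal L\ge I$ on mean-zero functions. A reversible kernel satisfying (1) therefore has gap at least $1/3$. The average of $t$ stationary steps estimates $\mathbb E_\pi x$ with mean squared error at most $6n/t$. By Markov's inequality, $\lceil12/c^2\rceil$ steps achieve the forbidden accuracy, so they must use more than $n/2$ evaluations in the worst case. ∎

## 6 Discussion

Exact detailed balance, classical output at each step, and an exponential saving in target evaluations can all hold at once. Theorem 3.3 is not specific to spins. It supplies an exact Metropolis correction for discretized Gaussian proposals whose means are available only through phase circuits, even when those circuits are wrong.

The result has limits. It counts evaluations of a black box, and gives no advantage in running time over a classical sampler that is handed the couplings. The powers of $\log n$ and the constants depending on $M$ and $\eta$ are large. We bound burn-in only through the spectral gap.

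Three questions remain. First, can case (b) be made polylogarithmic for interactions of bounded order? Second, can the row-sum bound be replaced by an operator norm bound, which would include the Sherrington–Kirkpatrick model? Third, is there a similar estimator for proposals on tree topologies?

## Appendix A: Locality on the Ring

**Lemma A.1.** *Inequality (5) holds uniformly in $G\in\mathbb R$.*

*Proof.* Let $X$ be one of $B_0,B_G,C_0,C_G,I$, and let $\operatorname{dist}$ denote distance on the ring. We claim that for $t\ge0$,

$$|(X+t)^{-1}(a,a')|\le\frac{3e^{-\operatorname{dist}(a,a')/q^2}}{t+e^{-q}/2}.\tag{10}$$

For $B_G$, these entries are, up to phases, aliased Fourier coefficients of $1/(\gamma(\cdot-G)+t)$. The claim follows from (2) by shifting the contour.

For $C_G$, (4) reduces the claim to $C_0$, whose two blocks are Toeplitz matrices with symbol $\gamma$. Following Combes and Thomas (1973), conjugate a block by $\operatorname{diag}(e^{\pm a/q^2})$. The new symbol is $\gamma(\cdot\pm i/q)$, so by (2) the Hermitian part is at least $e^{-q}/2$. The conjugated resolvent therefore has norm at most $(t+e^{-q}/2)^{-1}$, which proves (10).

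For two such matrices,

$$X^{is}-Y^{is}=\frac{i\sinh\pi s}{\pi}\int_0^\infty t^{is}(X+t)^{-1}(X-Y)(Y+t)^{-1}dt.$$

Let $|s|\le q$, and write $\approx$ for equality up to $e^{-cq^2}$. Inserting (10) produces prefactors $e^{O(q)}$ and gives two facts.

- Taking $Y=I$ and using that $X$ has bandwidth $q^2$, entries of $X^{is}$ at distance at least $N/20$ are $\approx0$.
- If $X-Y$ is supported within $2q^2$ of a point, then $X^{is}|a\rangle\approx Y^{is}|a\rangle$ whenever $a$ is at least $N/20$ from that point.

The differences $B_G-B_0$ and $C_G-C_0$ are supported near the antipode. The difference $B_G-C_G$ is supported near $0$.

If $\operatorname{dist}(a,0)\le N/4$, then $B_G^{-is}|a\rangle\approx B_0^{-is}|a\rangle$. This vector is concentrated within $0.3N$ of $0$, where $C_G^{is}\approx C_0^{is}$. If $\operatorname{dist}(a,0)>N/4$, then $B_G^{-is}|a\rangle\approx C_G^{-is}|a\rangle$, and likewise for $G=0$, so both operators in (5) approximately fix $|a\rangle$. Summing over the $N$ basis vectors proves (5). ∎

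## Appendix B: Phase Access to the Multilinear Extension

We use the following consequence of Kuwahara et al. (2016, Theorem 1). Let a time-dependent Hamiltonian on at most $n$ qubits be a sum of terms, each acting on at most $D$ qubits. Suppose the terms at each qubit have total norm at most one. Then its evolution for a time at most $c(D)/q$ is within $O(n2^{-q})$ of the exponential of its Magnus series truncated at degree $q$.

**Lemma B.1.** *Let $T(x,w)$ be multilinear of bounded degree in $x$. For polylog $|w|_\infty$, suppose that $\|T(\cdot,w)\|_0$ is polylog and that $|T(0,w)|$ is at most polynomial in $n$. If $T$ is accessible for $x\in\{\pm1\}^m$, then it is accessible for $x\in[-1,1]^m$.*

*Proof.* Rescale so that $\|T(\cdot,w)\|_0\le1$, and let $D$ bound the degree. Given $x\in[-1,1]^m$, prepare a product state $|\mu\rangle$ of fresh qubits whose spin means are $x_i$. Let $H$ be the diagonal operator $T(\cdot,w)$ on these qubits, so that $\langle\mu|H|\mu\rangle=T(x,w)$.

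Let $\hat N$ count the qubits that are orthogonal to their states in $|\mu\rangle$. Put $\vartheta=\pi/(Dq)$ and

$$H_k=e^{ik\vartheta\hat N}He^{-ik\vartheta\hat N},\qquad b_k=e^{-k^2/q^6},\qquad W(t)=\prod_{|k|\le q^5}e^{itb_kH_k},$$

with the product ordered by $k$. We can implement $W(t)$ and its inverse. For $|t|\le t_0=c/q^4$, the cited theorem shows that $W(t)$ differs negligibly from $\exp\sum_{j\le q}t^j\Omega_j$. Here $\Omega_j$ is the coefficient of $t^j$ in $\log W(t)$.

*The state $|\mu\rangle$ is almost an eigenvector.* Expanding the logarithm gives

$$\Omega_j=\sum_{k_1,\dots,k_j}c_k\,b_{k_1}\cdots b_{k_j}\,H_{k_1}\cdots H_{k_j}.$$

Here $|c_k|\le2^j$, and $c_k$ depends only on the relative order of the indices. Split each $H$ into the $2D+1$ parts that change $\hat N$ by a fixed amount. The norms of all resulting terms sum to $e^{O(q^2)}$. Extending the index range to $\mathbb Z^j$ changes the sum by at most $e^{-cq^4}$.

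Consider the terms that change $\hat N$ by a total $E\ne0$. Adding one to every index preserves $c_k$ and multiplies the operator product by $e^{i\vartheta E}$, where $\pi/(Dq)\le|\vartheta E|\le\pi$. Along each such line of indices, the weight $b_{k_1}\cdots b_{k_j}$ is a Gaussian of variance $q^6/(2j)$. By Poisson summation, the oscillation reduces the sum along the line by a factor

$$O\big(e^{-q^6\vartheta^2/(4j)}\big)\le e^{-cq^3}.$$

So each $\Omega_j$ is within $e^{-cq^3}$ of an anti-Hermitian operator that commutes with $\hat N$. The kernel of $\hat N$ is spanned by $|\mu\rangle$. Hence $W(t)|\mu\rangle=e^{i\Phi(t)}|\mu\rangle$ up to negligible error, where $\Phi$ is a real polynomial of degree at most $q$ with coefficients $e^{O(q^2)}$. Moreover $\Phi'(0)=b\,T(x,w)$, where $b=\sum_{|k|\le q^5}b_k$.

*Extracting the linear term.* Put $\psi(\alpha)=\Phi(t_0\sin\alpha)$, a trigonometric polynomial of degree at most $q$. For $|\theta|\le c/q^2$, define

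$$\Psi(\alpha)=\alpha-2\theta\sum_{j=1}^q\cos j\alpha .$$

On the strip $|\operatorname{Im}\alpha|\le1/q$ we have $|\Psi'-1|\le1/2$. By the contraction principle, $\Psi^{-1}$ extends analytically to the strip of half that width and takes values in the first strip.

By a change of variables, the mean of $\psi\circ\Psi^{-1}-\psi$ over a period equals the mean of $\psi\cdot(\Psi'-1)$, which is $\theta\psi'(0)$. Apply the trapezoidal rule at the nodes $\beta_l=2\pi l/q^4$, $0\le l<q^4$. Analyticity gives

$$\sum_l\big[\psi(\Psi^{-1}\beta_l)-\psi(\beta_l)\big]=q^4\theta\,t_0\,b\,T(x,w)+O(e^{-cq^3}).$$

The product of the operators $W(t_0\sin\Psi^{-1}\beta_l)\,W(t_0\sin\beta_l)^\dagger$ applies this phase to $|\mu\rangle$. Choosing $\theta$ and repeating polylog many times gives $e^{itT(x,w)}$ for any polylog $t$. Finally, unprepare $|\mu\rangle$. The angles of the phase calls do not depend on $(x,w)$, so the circuit works in superposition. ∎
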